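# The Long-Coherence Capacity Region of Ordered and Intermittent Gaussian Fading Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar Gaussian broadcast channel with ergodic block fading known only at the receivers. In the limit of long coherence time, we find its capacity region explicitly, at every transmit power, in two settings. The first is any number of receivers with stochastically ordered fading laws. The second is two receivers whose laws satisfy an integral condition. This condition covers all intermittent (on-off) AWGN channels, including some that are neither degraded nor more capable. In both settings the limiting region is an outer bound for every coherence time. Achievability uses random codebooks as auxiliary variables, and these attain every constraint set by Costa's entropy power inequality. In the second setting the weighted Körner–Marton bounds can be loose, and the converse uses auxiliary receivers.

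## I. Introduction

A single-antenna base station without feedback faces a Gaussian broadcast channel whose fades are known only to the receivers. No explicit capacity region is known for this channel, even for general degraded fading. The degraded formula contains an auxiliary variable, and Abbe and Zheng [2] showed that the Gaussian choice can be suboptimal.

When the transmitter knows the fades, the region is known [3], [4]. Without that knowledge, Tuninetti and Shamai [5] gave inner and outer bounds. Tse and Yates [6] found the two-user region to within a constant number of bits. For intermittent AWGN channels, they observed a gap of 1–2 bits at high SNR. Kim and El Gamal [7] solved several channels in which both receivers switch between the same two components.

Our starting point is the work of Jafarian and Vishwanath [1]. They relax the Körner–Marton bound using Costa's entropy power inequality (EPI) [8], and evaluate the relaxation when a certain linear program is feasible. They identify the main obstacle as describing which vectors of conditional output entropies can occur.

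This obstacle disappears when each fade lasts for many symbols. Coherence time does not affect point-to-point ergodic capacity with receiver state information, but it does affect the broadcast region. Our results are the following.

- For any number of stochastically ordered receivers, we give the long-coherence capacity region by an explicit integral (Theorem 1). For finitely many fade values, the gap at coherence time $T$ is $O(T^{-1/2})$, uniformly in the power.
- We find the whole long-coherence region for a class of non-degraded two-user channels (Theorem 2). The class includes every intermittent AWGN channel. It also includes every one-sided channel whose fixed gain is at least the mean of the fading gain.
- For two ordered receivers with finitely many fade values, either Gaussian superposition is optimal for every $T$, or no finite $T$ attains the limiting region (Corollary 3).

The general region at a fixed $T$ remains open, as does the limit for an arbitrary pair of laws. Section II gives the model, Section III the background and results, and Section IV the coding scheme.

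## II. Channel Model

There are $K$ receivers, and time is divided into blocks of $T$ symbols. In block $i$ the transmitter sends $X_i\in\mathbb R^T$, and Receiver $k$ observes

$$Y_{k,i}=\big(S_{k,i},\ \sqrt{S_{k,i}}\,X_i+Z_{k,i}\big).$$

The noise is white standard Gaussian. The fades $S_{k,i}\ge0$ are i.i.d. across blocks and independent of the messages and the noise. The transmitter knows only their laws. We assume $\Pr(S_k>0)>0$ and $\mathbb E\log(1+S_k)<\infty$.

A code spans $n$ blocks, carries independent private messages $M_1,\dots,M_K$, and satisfies $\sum_i\mathbb E\|X_i\|^2\le nTQ$. Let $\mathcal C_T$ be the capacity region in nats per symbol, with $T$ fixed and $n\to\infty$. The model of [1] has $T=1$.

We call $\mathcal R$ the **long-coherence capacity region** if $\mathcal C_T\subseteq\mathcal R$ for every $T$, and every point of $\mathcal R$ is a limit of points of $\mathcal C_T$ as $T\to\infty$.

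A *tail* is a function $F(\gamma)=\Pr(S>\gamma)$, where $S\ge0$ and $\mathbb E\log(1+S)<\infty$. We write $Y_F$ for the output of a receiver with tail $F$, and $F_k$ for the tail of $S_k$. If $F\ge F'$ pointwise, then $Y_{F'}$ is a degraded version of $Y_F$: couple the fades so that $S\ge S'$, scale, and add noise.

## III. Background & Main Result

### A. Definitions and Background

Let $c(x)=\frac12\log(1+x)$ and $C_k=\mathbb E\,c(S_kQ)$. For bounded $g$ with $\int_0^\infty|g(\gamma)|(1+\gamma)^{-1}d\gamma<\infty$, define

$$G_x(g;t)=\frac12\int_0^t\frac{g(\gamma)}{(1+\gamma x)^2}\,d\gamma,\qquad \Phi(g)=\int_0^Q\max_{0\le t\le\infty}G_x(g;t)\,dx .$$

A *profile* is a nonincreasing function $\pi:[0,\infty)\to[0,Q]$. Its *threshold function* is $t(x)=\sup\{\gamma:\pi(\gamma)>x\}$, with $\sup\emptyset=0$. Up to null sets, every nonincreasing $t:(0,Q]\to[0,\infty]$ arises in this way. Since $\pi/(1+\gamma\pi)=\int_0^\pi(1+\gamma x)^{-2}dx$,

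$$\langle g,\pi\rangle:=\frac12\int_0^\infty\frac{g(\gamma)\pi(\gamma)}{1+\gamma\pi(\gamma)}\,d\gamma=\int_0^QG_x(g;t(x))\,dx\le\Phi(g).\tag{1}$$

For a constant profile $q$, we have $\langle F_k,q\rangle=\mathbb E\,c(S_kq)$.

Throughout, auxiliary variables and inputs are jointly independent of the current fade and noise. The next lemma is the MMSE single-crossing property of [10].

**Lemma 1.** *Let $\mathbb E\|X\|^2\le TQ$ and $m(\gamma)=\frac1T\mathbb E\|X-\mathbb E[X|W,\sqrt\gamma X+Z]\|^2$. Then $m=\pi/(1+\gamma\pi)$ for a profile $\pi$, called the profile of $X$ given $W$. For every tail $F$,*

$$\tfrac1TI(X;Y_F|W)=\langle F,\pi\rangle .$$

*Proof:* An observation at SNR $\gamma+\delta$ is equivalent to two observations at SNRs $\gamma$ and $\delta$ with independent noises. Estimate the error left by the first linearly from the second. This gives $m(\gamma+\delta)\le m(\gamma)/(1+\delta m(\gamma))$. Hence $1/\pi:=1/m-\gamma$ is nondecreasing and at least $1/Q$. The I-MMSE identity [9] states that $\frac1TI(X;\sqrt sX+Z|W)=\frac12\int_0^sm$. Average it over the fade. ∎

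Monotonicity of $\pi$ is the inequality $m'\le-m^2$, which is the differential form of Costa's EPI.

We use two standard coding theorems, with one block as a channel letter and the constraint $\mathbb E\|X\|^2\le TQ$.

*Degraded channels* [11, Ch. 5]. If $F_1\ge\dots\ge F_K$, then $\mathcal C_T$ is the closure of the set of rates satisfying

$$TR_k\le I(X;Y_k|W_k)-I(X;Y_k|W_{k-1}),\qquad 1\le k\le K,\tag{2}$$

for some Markov chain $X=W_0\to W_1\to\dots\to W_K$ with $W_K$ constant.

*Marton's inner bound* [11, Ch. 8]. Let $K=2$. If $U$ and $V$ are independent given $W$, and $X$ is a function of $(U,V,W)$, then $\mathcal C_T$ contains all rate pairs with

$$\begin{aligned}TR_2&\le I(V,W;Y_2),& T(R_1+R_2)&\le I(V,W;Y_2)+I(U;Y_1|W),\\ TR_1&\le I(U,W;Y_1),& T(R_1+R_2)&\le I(U,W;Y_1)+I(V;Y_2|W).\end{aligned}\tag{3}$$

The outer bound studied in [1] is the weighted Körner–Marton bound

$$T(R_1+wR_2)\le\sup_{W,X}\,[I(X;Y_1|W)+wI(W;Y_2)],\qquad w\ge1,\tag{4}$$

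together with its counterpart with the users exchanged.

### B. Main Result

**Theorem 1.** *Let $F_1\ge\dots\ge F_K$. For $\mathbf w\in\mathbb R_+^K$, define*

$$\Gamma(\mathbf w)=\frac12\int_0^Q\ \max_{0=t_0\le t_1\le\dots\le t_K=\infty}\ \sum_{k=1}^Kw_k\int_{t_{k-1}}^{t_k}\frac{F_k(\gamma)}{(1+\gamma x)^2}\,d\gamma\ dx.\tag{5}$$

*The long-coherence capacity region is*

$$\{\mathbf R\ge0:\ \mathbf w\cdot\mathbf R\le\Gamma(\mathbf w)\text{ for all }\mathbf w\in\mathbb R_+^K\}.$$

*If the fades take $d$ distinct positive values in all, then for every $T$ and $Q$,*

$$0\le\Gamma(\mathbf w)-\max_{\mathbf R\in\mathcal C_T}\mathbf w\cdot\mathbf R\le\frac{2Kd}{\sqrt T}\sum_kw_k .$$

*Proof:* See the appendix.

**Remark 1.** As in the marginal utility method of [4], $x$ indexes an infinitesimal power layer. Gaussian superposition gives each layer to one user, which restricts the thresholds to $\{0,\infty\}$. In (5), users can share a layer by dividing the SNR axis.

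For example, let $S_1$ be uniform on $\{1,21\}$, $S_2$ uniform on $\{0,21\}$, and $Q=3$. The nonzero vertices of the region are $(2,0)$, $(1,1)$ and $(0,3/2)$, in bits. The middle one has $t_1=1$ in every layer. Gaussian superposition reaches a sum rate of 2 bits only when $R_2=0$.

We next drop the assumption that the channel is degraded.

**Theorem 2.** *Let $K=2$ and $p=\Pr(S_1>0)$. Suppose that*

$$\int_0^tF_1(\gamma)\,d\gamma\ \ge\ \int_0^t\min\{p,F_2(\gamma)\}\,d\gamma\qquad\text{for all }t\ge0.\tag{6}$$

*Put $\alpha_w(x)=\max_tG_x(F_1-wF_2;t)$ and $\beta_w(x)=\max_tG_x(F_2-wF_1;t)$. The long-coherence capacity region is the set of $(R_1,R_2)\ge0$ for which some $q\in[0,Q]$ satisfies, for all $w\ge1$,*

$$R_1+wR_2\le wC_2+\int_0^q\alpha_w(x)\,dx,\tag{7}$$

$$wR_1+R_2\le wC_1+\int_q^Q\beta_w(x)\,dx.\tag{8}$$

*Proof:* See the appendix.

**Remark 2.** Condition (6) holds in each of the following cases.

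1. $\mathbb E\min(S_1,t)\ge\mathbb E\min(S_2,t)$ for all $t$. An example is a constant $S_1\ge\mathbb ES_2$, with $S_2$ otherwise arbitrary.
2. For some $s$, we have $S_2\le s$ and $S_1\in\{0\}\cup[s,\infty)$. Receiver 1 is then stronger but subject to blockage.
3. $S_1$ is obtained from a fade stochastically larger than $S_2$ by setting all values below some cutoff to zero.

**Corollary 1 (intermittent AWGN).** *Let $S_k=s_k$ with probability $p_k$, and $S_k=0$ otherwise. Suppose $s_1\ge s_2$ and $p_1<p_2$. The long-coherence capacity region is given by*

$$\frac{R_1}{p_1}+\frac{R_2}{p_2}\le c(s_1Q),$$

$$R_1+wR_2\le\max_{0\le q\le Q}\big\{p_1c(s_1q)+wp_2[c(s_2Q)-c(s_2q)]\big\},\qquad w\ge1.$$

*Proof:* Here $\alpha_w(x)=\frac12\big[\frac{p_1s_1}{1+s_1x}-\frac{wp_2s_2}{1+s_2x}\big]^+$, and the bracket changes sign at most once, from positive to negative. So the stated constraints are (8) at $w=p_2/p_1$ and (7) with $q=Q$. They are therefore necessary.

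Conversely, take $q=\sup\{x\le Q:\alpha_1(x)>0\}$. Since $\alpha_w\le\alpha_1$, (7) holds. With $b(s)=c(sQ)-c(sq)$, the right side of (8) is $wC_1+(p_2-wp_1)^+b(s_2)$. At $w=1$, (8) follows from the sum constraint, which reads $R_1+R_2\le C_1+p_2b(s_2)-p_1b(s_1)$. Linearity gives (8) for $1\le w\le p_2/p_1$, and $R_1\le C_1$ gives it for larger $w$. ∎

The remaining case, $p_1\ge p_2$, is degraded. If $p_1<p_2$ and $p_1s_1>p_2s_2$, weak Gaussian inputs favor Receiver 1 and strong ones favor Receiver 2. For large $Q$, neither receiver is then more capable.

**Corollary 2 (arbitrary laws).** *For any two fading laws, every $T$ and every $w\ge1$, all pairs in $\mathcal C_T$ satisfy*

$$R_1+wR_2\le wC_2+\Phi(F_1-wF_2).\tag{9}$$

*This is the limit of the normalized bound (4) as $T\to\infty$. It is tight in that limit if some profile $\pi$ attaining $\Phi(F_1-wF_2)$ satisfies $C_2+\langle F_1-F_2,\pi\rangle\le C_1$.*

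*Proof:* Apply Lemma 1 and (1) to (4). By Lemma 3 in the appendix, some profile attains $\Phi$. By Section IV, it is approached with $X$ Gaussian. For tightness, use (3) with $U=X$ and $V$ constant. ∎

**Remark 3.** Bound (9) needs no feasibility condition. The relaxation in [1] uses only constraints valid for every $T$, so its value is never below (9). Neither is the Tse–Yates bound, which equals $wC_2+\langle(F_1-wF_2)^+,Q\rangle$. We do not use the tightness claims in Theorems 4 and 5 of [1], whose proofs apply Jensen's inequality to the logarithm in the wrong direction.

**Remark 4.** Bound (9) and its counterpart are (7) and (8) with both integrals taken over $[0,Q]$. They can describe a strictly larger region than Theorem 2. The appendix verifies this for $S_1$ uniform on $\{0,2\}$, $S_2$ uniform on $[0,1]$, and $Q=2$.

Let $\mathcal G$ be the Gaussian superposition region. It is the convex hull of the rate pairs dominated by $(\langle F_1,q\rangle,\,C_2-\langle F_2,q\rangle)$ for some $q\in[0,Q]$.

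**Corollary 3.** *Let $K=2$ and $F_1\ge F_2$, with finitely many fade values. Either $\mathcal C_T=\mathcal G$ for every $T$, or every $\mathcal C_T$ is strictly smaller than the long-coherence capacity region.*

*Proof:* See the appendix.

## IV. Achievable Scheme

A message coded across many blocks selects the codebook used within each block, and another message selects an entry from it. The codebook is thus the auxiliary variable. In a weak fade, a receiver learns almost nothing about which codebook was used. In a strong fade, the information in excess of the codebook's rate is information about the codebook.

Fix power levels $0=x_0<\dots<x_L=Q$ and thresholds $\infty\ge\tau_1\ge\dots\ge\tau_L\ge0$. Let $\pi$ be the *step profile* whose threshold function is $\tau_\ell$ on $(x_{\ell-1},x_\ell)$. Define the increasing functions

$$b_\ell(s)=c(sx_\ell)-c(sx_{\ell-1}).$$

Independently for each layer $\ell$, draw $A_\ell\sim\mathcal N(0,(x_\ell-x_{\ell-1})I_T)$ and form $\Lambda_\ell$ as follows.

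- If $\tau_\ell<\infty$, let $N_\ell$ be the largest power of two not exceeding $e^{Tb_\ell(\tau_\ell)}$. The list $\Lambda_\ell$ has $A_\ell$ at a uniformly random hidden position, and independent copies of $A_\ell$ at its other $N_\ell-1$ positions.
- If $\tau_\ell=\infty$, let $\Lambda_\ell$ be constant.

Set $X=\sum_\ell A_\ell$ and $W=(\Lambda_1,\dots,\Lambda_L)$. Then $X$ is exactly $\mathcal N(0,QI_T)$.

**Theorem 3.** *For every $s\ge0$ and every layer $\ell$,*

$$\tfrac1TI\big(A_\ell;\sqrt s(A_1+\dots+A_\ell)+Z\,\big|\,\Lambda_\ell\big)\ge b_\ell(s\wedge\tau_\ell)-2/\sqrt T.\tag{10}$$

*For every tail $F$,*

$$\langle F,\pi\rangle-2L/\sqrt T\le\tfrac1TI(X;Y_F|W)\le\langle F,\pi\rangle.\tag{11}$$

*Proof:* See the appendix.

The limiting information curves of superposition codes were computed in [12], [13]. Here the codebooks themselves serve as auxiliaries, and the error bound is uniform in the SNR.

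Two extensions are immediate.

*General profiles.* Sample a threshold function on finer and finer grids. The resulting step functions converge at its continuity points. By (1) and dominated convergence, the values $\langle F,\pi\rangle$ converge too. Lemma 1 therefore describes exactly the information curves attainable as $T\to\infty$.

*Nested profiles.* Let $\pi_1\le\dots\le\pi_{K-1}$ be step profiles on a common grid. In each layer, the list lengths are nondecreasing powers of two. Form each list by placing the previous one in a uniformly chosen aligned sub-block and filling the rest with fresh samples. An infinite threshold gives a constant. This yields a Markov chain $X\to W_1\to\dots\to W_{K-1}$ in which each $W_k$ satisfies (11) for $\pi_k$.

## Appendix

### Proof of Theorem 1

*Converse.* In (2), let $\pi_k$ be the profile of $X$ given $W_k$. The Markov chain gives $0=\pi_0\le\pi_1\le\dots\le\pi_K\le Q$, so the threshold functions are ordered. By Lemma 1 and (1),

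$$R_k\le\int_0^Q\big[G_x(F_k;t_k(x))-G_x(F_k;t_{k-1}(x))\big]\,dx.\tag{12}$$

Raise $t_K$ to $\infty$ and maximize the weighted sum at each $x$. This gives $\mathbf w\cdot\mathbf R\le\Gamma(\mathbf w)$.

*Achievability.* The pointwise maximizers define profiles only if they are nonincreasing in $x$. We prove this by an interval dominance argument in the manner of [14].

**Lemma 2.** *Let $h$ be bounded, $0\le x\le x'$ and $x'>0$.*

*(a) If $G_x(h;\tau)\le0$ for all finite $\tau$, then $G_{x'}(h;\tau)\le0$ for all $\tau$.*

*(b) If $x>0$ and $G_{x'}(h;\tau)\le G_{x'}(h;t)$ for all $\tau\le t$, then the same holds for $G_x$.*

*Proof:* The function $r(\gamma)=(1+\gamma x)^2/(1+\gamma x')^2$ is positive and nonincreasing. Integration by parts gives

$$G_{x'}(h;\tau)=r(\tau)G_x(h;\tau)-\int_0^\tau r'(\sigma)G_x(h;\sigma)\,d\sigma,$$

which proves (a). For (b), put $E(\sigma)=G_{x'}(h;t)-G_{x'}(h;\sigma)\ge0$. Since $1/r$ is bounded and nondecreasing,

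$$G_x(h;t)-G_x(h;\tau)=\frac{E(\tau)}{r(\tau)}+\int_\tau^t(1/r)'(\sigma)E(\sigma)\,d\sigma\ge0.\qquad∎$$

**Lemma 3.** *Let $g_1,\dots,g_{K-1}$ be bounded. Define $H_x(\mathbf t)=\sum_kG_x(g_k;t_k)$ on $0\le t_1\le\dots\le t_{K-1}\le\infty$. For each $x>0$ there is a coordinatewise least maximizer $\mathbf t(x)$, and it is nonincreasing in $x$.*

*Proof:* Let $\mathbf t$ maximize $H_x$ and $\mathbf t'$ maximize $H_{x'}$, where $x\le x'$. Put $h(\gamma)=\sum_kg_k(\gamma)1\{t_k\le\gamma<t_k'\}$. For every $\tau$, the vector $\mathbf t\vee(\mathbf t'\wedge\tau)$ is feasible, so

$$G_x(h;\tau)=H_x(\mathbf t\vee(\mathbf t'\wedge\tau))-H_x(\mathbf t)\le0.$$

Lemma 2(a) gives $H_{x'}(\mathbf t')-H_{x'}(\mathbf t\wedge\mathbf t')=G_{x'}(h;\infty)\le0$. Thus $\mathbf t\wedge\mathbf t'$ maximizes $H_{x'}$.

With $x=x'$, this shows that the compact set of maximizers is closed under $\wedge$, so it has a least element. With $x<x'$, it gives $\mathbf t(x')\le\mathbf t(x)$. ∎

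Take $g_k=w_kF_k-w_{k+1}F_{k+1}$. The integrand of (5), including the factor $\frac12$, is $w_KG_x(F_K;\infty)+\max H_x$. Lemma 3 therefore supplies nested profiles for which the weighted sum of the right sides of (12) equals $\Gamma(\mathbf w)$.

Approximate these profiles on a common grid and use the nested lists of Section IV in (2). By (11), each rate is within $2L/\sqrt T$ of its value for the step profiles. Let $T\to\infty$ and then refine the grid. The support functions of the compact convex sets $\mathcal C_T$ converge to $\Gamma$ in all nonnegative directions. These sets are closed under decreasing the rates, so they converge to the stated region.

Now suppose there are $d$ positive fade values. Each coordinate of the least maximizer is zero or a fade value. Indeed, coordinates above the largest fade can be lowered to it. If some coordinates equal a point strictly between consecutive values, move them together. Every $g_k$ is constant there, so either one direction improves $H_x$, or lowering them preserves it. Both are impossible.

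Hence each $t_k(x)$ has at most $d$ jumps. No approximation is needed, and $L\le(K-1)d+1\le Kd$. ∎

### Proof of Theorem 2

*Consequences of (6).* Let $a=\inf\{\gamma\ge0:F_2(\gamma)\le p\}$, which is finite. On $[0,a)$ we have $F_2>p\ge F_1$, so (6) forces $F_1=p$ there. Thus

$$S_1\in\{0\}\cup[a,\infty)\quad\text{almost surely.}\tag{13}$$

For $w\ge1$, put $F^-=\min\{F_2,wp\}$ and $h=F_2-F^-$. The function $h\ge0$ is positive exactly on an interval $[0,a_w)$, possibly empty, with $a_w\le a$. Since $F^-\le w\min\{F_2,p\}$, condition (6) and Lemma 2(a) give

$$G_x(F^--wF_1;t)\le0\quad\text{for all }x>0\text{ and all }t.\tag{14}$$

Equality holds at $t=a_w$. As $F_2-wF_1=h+(F^--wF_1)$, it follows that

$$\beta_w(x)=G_x(h;\infty)=G_x(F_2-wF_1;a_w).\tag{15}$$

*Converse.* We use two auxiliary receivers in the sense of [15], one weaker and one stronger than Receiver 2. A single leave-one-out MMSE curve, as in the GEXIT analysis of [16], controls both comparisons.

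Fix a code. For $M$ a message or a constant, write $f_M(F)=I(X^n;Y_F^n|M)/(nT)$. Let $j$ be an independent uniform index in $\{1,\dots,n\}$.

**Lemma 4.** *Let $F,F'$ be tails.*

*(a) For $w\ge1$, $\ f_M(F')-wf_M(F)\le\Phi(F'-wF)$.*

*(b) Let $\pi$ be the profile of $X_j$ given $(j,M,(Y_{F,i})_{i\ne j})$. If $F'\ge F$ everywhere, or $F'\le F$ everywhere, then $f_M(F')-f_M(F)\le\langle F'-F,\pi\rangle$.*

*Proof:* Replace the outputs $Y_{F,i}$ by $Y_{F',i}$ one block at a time. The chain rule and Lemma 1 give

$$f_M(F')-f_M(F)=\langle F'-F,\tilde\pi\rangle,\tag{16}$$

where $\tilde\pi$ is the profile of $X_j$ given $(j,M,(Y_{F',i})_{i<j},(Y_{F,i})_{i>j})$. By degradedness, $\tilde\pi\le\pi$ when $F'\ge F$, and $\tilde\pi\ge\pi$ when $F'\le F$. This proves (b).

For (a), the tail $F'/w$ arises by keeping each block of $Y^n=Y_{F'}^n$ independently with probability $1/w$ and setting the other fades to zero. For any set $B$ of kept blocks,

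$$I(X^n;Y_B|M)=\sum_{i\in B}I(X_i;Y_i|M,Y_{B\cap[1,i)})\ge\sum_{i\in B}I(X_i;Y_i|M,Y^{i-1}),$$

because conditioning reduces output entropy. Averaging over $B$ gives $f_M(F')\le wf_M(F'/w)$. Now apply (16) and (1) to $F'/w$ and $F$. ∎

Let $\pi$ be the profile in Lemma 4(b) for $M=M_2$ and $F=F_2$. Set $q=\pi(a)$, which does not depend on $w$. Then

$$\pi\ge q\text{ on }[0,a),\qquad\pi\le q\text{ on }[a,\infty).\tag{17}$$

We omit the Fano terms below. They vanish as $n\to\infty$, and we pass to a subsequence along which $q$ converges.

*Step 1: inequality (8).* Lemma 4, (17) and (15) give

$$\begin{aligned}\frac{I(M_2;Y_2^n)-I(M_2;Y_{F^-}^n)}{nT}&=[f_\emptyset(F_2)-f_\emptyset(F^-)]+[f_{M_2}(F^-)-f_{M_2}(F_2)]\\&\le\langle h,Q\rangle-\langle h,\pi\rangle\\&\le\langle h,Q\rangle-\langle h,q\rangle=\int_q^Q\beta_w .\end{aligned}$$

By independence of the messages, Lemma 4(a) and (14),

$$\frac{I(M_2;Y_{F^-}^n)}{nT}\le f_{M_1}(F^-)\le wf_{M_1}(F_1).$$

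Hence $R_2\le wf_{M_1}(F_1)+\int_q^Q\beta_w$. Adding $wR_1\le wC_1-wf_{M_1}(F_1)$ yields (8).

*Step 2: inequality (7).* Fano's inequality gives

$$R_1+wR_2\le wC_2+f_{M_2}(F_1)-wf_{M_2}(F_2).\tag{18}$$

This step uses only the second half of (17). We may therefore assume $q>0$, and obtain the case $q=0$ as a limit.

Let $g=F_1-wF_2$, and let $t^*$ maximize $G_q(g;\cdot)$. Since $(p-wF_2)^+\ge g$, there is a $\tau\le t^*$ such that

$$e=(p-wF_2)^+1_{[0,\tau)}\quad\text{satisfies}\quad G_q(e;\infty)=\alpha_w(q).$$

This $\tau$ is finite even when $t^*=\infty$, because $(p-wF_2)^+-g\to p>0$ at infinity. Thus

$$F^+=F_2+e/w=\max\{F_2,(p/w)1_{[0,\tau)}\}$$

is a tail. Also $e$ vanishes on $[0,a)$. Lemma 4(b) and (17) give

$$wf_{M_2}(F^+)-wf_{M_2}(F_2)\le\langle e,\pi\rangle\le\langle e,q\rangle.\tag{19}$$

Next consider $\tilde g=g-e=F_1-wF^+$. It is nonpositive on $[0,\tau)$. For $t\ge\tau$,

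$$G_q(\tilde g;t)=G_q(g;t)-\alpha_w(q)\le0,$$

with equality at $t^*$. By Lemma 2(a), $\max_tG_x(\tilde g;t)=0$ for $x\ge q$. By Lemma 2(b), for $0<x<q$ the maximum is attained at some $t\ge t^*\ge\tau$. It is therefore at most $\alpha_w(x)-G_x(e;\infty)$. Lemma 4(a) now gives

$$f_{M_2}(F_1)-wf_{M_2}(F^+)\le\Phi(\tilde g)\le\int_0^q\alpha_w-\langle e,q\rangle.\tag{20}$$

Substituting the sum of (19) and (20) into (18) proves (7).

*Achievability.* Fix $q$, and write $b(s)=c(sQ)-c(sq)$. Construct $U\sim\mathcal N(0,qI_T)$ and its lists as in Section IV, with total power $q$ and any step profile $\pi\le q$. Independently, let $V\sim\mathcal N(0,(Q-q)I_T)$ be one further layer, with its list and a threshold $\tau\le a$. A layer of zero power is omitted. Let $X=U+V$, and let $W$ consist of all the lists. Then $U$ and $V$ are independent given $W$.

Write $Y^{(s)}=\sqrt sX+Z$. The lists of $U$ are independent of $V$ and its list. So (10) and the size of that list give

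$$I(V;Y^{(s)}|W)\ge Tb(s\wedge\tau)-2\sqrt T,\qquad I(V;Y^{(s)}|U,W)\le Tb(\tau)1\{s>0\}.$$

By the chain rule,

$$I(U;Y^{(s)}|W)=I(U;Y^{(s)}|V,W)+I(V;Y^{(s)}|W)-I(V;Y^{(s)}|U,W).$$

This is at least $I(U;Y^{(s)}|V,W)-2\sqrt T$ when $s=0$ or $s\ge\tau$. By (13), these are the only fades that Receiver 1 sees. Using (11) for $U$, and $I(X;Y_k)=TC_k$, we obtain, up to $o(1)$ as $T\to\infty$,

$$\begin{aligned}\tfrac1TI(U;Y_1|W)&\ge u_1,&\tfrac1TI(V,W;Y_2)&\ge C_2-v_1,\\ \tfrac1TI(V;Y_2|W)&\ge u_2,&\tfrac1TI(U,W;Y_1)&\ge C_1-v_2,\end{aligned}$$

where

$$(u_1,v_1)=(\langle F_1,\pi\rangle,\langle F_2,\pi\rangle),\qquad(u_2,v_2)=(\mathbb E\,b(S_2\wedge\tau),\ p\,b(\tau)).$$

Let $\mathcal D_1$ and $\mathcal D_2$ be the closed convex hulls of these pairs as $\pi$ and $\tau$ vary. We may randomize $\pi$ and $\tau$ independently and include them in $W$. By (3), a rate pair is then achievable in the limit if, for some $(u_k,v_k)\in\mathcal D_k$,

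$$R_2\le C_2-v_1,\qquad R_1+R_2\le C_2+u_1-v_1,\tag{21}$$

$$R_1\le C_1-v_2,\qquad R_1+R_2\le C_1+u_2-v_2.\tag{22}$$

Lemma 3 and (1) give $\max_{\mathcal D_1}(u-wv)=\int_0^q\alpha_w$. With $\theta=1/w$, (7) therefore says

$$\max_{(u,v)\in\mathcal D_1}\big[C_2-R_2-v+\theta(u-R_1)\big]\ge0$$

for $0<\theta\le1$. By continuity it also holds at $\theta=0$. The bracket is affine in $(u,v)$ and in $\theta$, and both range over compact convex sets. By the minimax theorem, a single $(u,v)$ works for all $\theta$. Taking $\theta=0$ and $\theta=1$ gives (21).

Finally, the choice $\tau=a_w$ and (15) give $\max_{\mathcal D_2}(u-wv)\ge\int_q^Q\beta_w$. The same argument derives (22) from (8). ∎

### Proof of Theorem 3

In (10), the lower layers act as independent Gaussian noise. The channel from $A_\ell$ is thus an AWGN channel with Gaussian input. Its information density $\imath$ has mean $Tb_\ell(s)$ and variance $T\rho/(1+\rho)\le T$, where $\rho$ is its SNR. This settles the case $\tau_\ell=\infty$.

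Otherwise, let $\imath_r$ be the information density between the output and the $r$th unused list entry. Given $A_\ell$ and the output, each $e^{\imath_r}$ has mean one. By Jensen's inequality, the mutual information in (10) satisfies

$$\begin{aligned}-\mathbb E\log\frac{1+\sum_re^{\imath_r-\imath}}{N_\ell}&\ge-\mathbb E\log\big(N_\ell^{-1}+e^{-\imath}\big)\\&\ge\mathbb E\min\{\log N_\ell,\imath\}-\log2\\&\ge\min\{\log N_\ell,\mathbb E\imath\}-\tfrac12\mathbb E|\imath-\mathbb E\imath|-\log2\\&\ge Tb_\ell(s\wedge\tau_\ell)-\tfrac12\sqrt T-\log4 .\end{aligned}$$

Since $\frac12+\log4<2$, this proves (10).

For (11), expand

$$I(X;Y^{(s)}|W)=\sum_\ell I(A_\ell;Y^{(s)}|W,A_{\ell+1},\dots,A_L).$$

The higher layers and the other lists are independent of $(A_\ell,\Lambda_\ell)$. So the $\ell$th term is at least the mutual information in (10).

For an upper bound, note that the layers with $\tau_\ell\le s$ are exactly those above some index $\ell_0$. Revealing their hidden positions gives

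$$I(X;Y^{(s)}|W)\le\sum_{\ell>\ell_0}\log N_\ell+Tc(sx_{\ell_0})\le T\sum_\ell b_\ell(s\wedge\tau_\ell).$$

By (1), the average of $\sum_\ell b_\ell(S\wedge\tau_\ell)$ over a fade with tail $F$ is $\langle F,\pi\rangle$. ∎

### Proof of Corollary 3

Let $\mathcal R$ be the long-coherence region, so that $\mathcal G\subseteq\mathcal C_T\subseteq\mathcal R$. Suppose $\mathcal G\ne\mathcal R$. Their support functions then differ at $(1,w)$ for an open set of $w>0$. Choose such a $w$ for which $g=F_1-wF_2$ has no zero below the largest fade $s_{\max}$. This excludes only finitely many $w$.

If $\mathcal C_T=\mathcal R$ for some $T$, then (2) gives profiles $\pi_\nu$ in dimension $T$ with $\langle g,\pi_\nu\rangle\to\Phi(g)$. For $\gamma>0$, the identity $m'=-\frac1T\mathbb E\operatorname{tr}\big[\operatorname{Cov}(X|W,Y^{(\gamma)})^2\big]$ holds [17]. This covariance equals $\operatorname{Cov}(Z|W,Y^{(\gamma)})/\gamma$, so

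$$|m'(\gamma)|\le\frac{\mathbb E\|Z\|^4}{T\gamma^2}=\frac{T+2}{\gamma^2}.$$

Hence a subsequence of the $\pi_\nu$ converges to a profile $\pi$ that is continuous on $(0,\infty)$ and satisfies $\langle g,\pi\rangle=\Phi(g)$.

By (1), its threshold $t(x)$ maximizes $G_x(g;\cdot)$ for almost every $x$. A maximizer in $(0,s_{\max})$ must be one of the finitely many fade values. If $\pi$ were nonconstant on $(0,s_{\max})$, continuity would make $t$ map an interval injectively into $(0,s_{\max})$, which is impossible. So $\pi$ is constant there, and $\mathcal G$ attains the support function of $\mathcal R$ at $(1,w)$. This is a contradiction. ∎

### Proof of Remark 4

In the example, (6) holds with $p=1/2$, and $F_1-F_2$ changes sign once, from negative to positive. Hence

$$\alpha_1(x)=\frac12\Big[\frac1{1+2x}-\frac{x-\log(1+x)}{x^2}\Big]^+.$$

The bracket is positive at $x=1$ and negative at $x=2$. By Lemma 2(a), it is positive exactly below some $q^*\in(1,2)$. Thus $D=C_2+\int_0^Q\alpha_1-C_1>0$.

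Consider the pairs $(C_1-z,\,D+z)$. For these, (7) at $w=1$ forces $q\ge q^*$. Membership in the region of Theorem 2 therefore requires

$$(w-1)z+\int_{q^*}^Q\beta_w\ge D\qquad\text{for all }w\ge1.\tag{23}$$

The pair $(\langle F_1,q^*\rangle,\,C_2-\langle F_2,q^*\rangle)$ has this form and satisfies (7) and (8), as is seen by taking $t=\infty$ in $\alpha_w$ and $\beta_w$. Decreasing $z$ from its value at that pair preserves (7). Let $z^*$ be the least $z$ satisfying (23).

By (15), $\beta_w=0$ for $w\ge2$, so $z^*>0$. For $w<2$, $\beta_w$ is positive and $O((2-w)^2)$. So at $z^*$, inequality (23) is strict for $w=2$, since otherwise it would fail just below $w=2$. Extending the integral to $[0,Q]$ makes it strict on all of $[1,2]$.

By compactness, the extended inequality holds on $[1,2]$ for some $z\in(0,z^*)$, and hence for all $w\ge1$. That pair satisfies (9) and its counterpart, but lies outside the region of Theorem 2. ∎
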